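# On Constraint Sets in Differentially Private ERM: A $\log^* p$ Versus $e^{\Omega(\sqrt{\log p})}$ Gap Between General and Oblivious Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Xu showed that a sparsity constraint makes the error of differentially private Empirical Risk Minimization (ERM) logarithmic in the dimension $p$, and asked for a general condition on the constraint set that removes polynomial dependence on $p$. We study this question in the central $(\epsilon,\delta)$ model, for convex Lipschitz losses, constant target error, and outputs in the convex hull of the constraint set. The answer depends on how the algorithm accesses the data. Call an algorithm oblivious if, like theirs, it sees only the empirical risk function. We construct a constraint set in $\mathbb R^p$ on which, at a small constant error, every oblivious algorithm needs $e^{\Omega(\sqrt{\log p})}$ records, even for linear losses. Yet $n=(\log^*p)^{1+o(1)}$ records are necessary and sufficient for unrestricted algorithms, for small constant $\epsilon$ and $\delta=c/n^2$. For every constraint set, we also show that a random-partition parameter of its convex hull determines the oblivious sample complexity, up to a polynomial and a change of accuracy. The same parameter decides whether unrestricted algorithms can avoid all dependence on $p$. Our algorithms are not claimed to be computationally efficient.**

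***Index Terms*—Differential privacy, empirical risk minimization, random partitions, Reed–Muller codes.**

## I. Introduction

Private optimization usually pays for the dimension. Minimizing an average of convex Lipschitz losses over the unit ball of $\mathbb R^p$ to a small constant error takes about $\sqrt p$ records under $(\epsilon,\delta)$-differential privacy [2].

A smaller constraint set can lower this cost. Talwar, Thakurta and Zhang [3] replaced $\sqrt p$ by the Gaussian width of a convex constraint set. Wang and Xu [1, Theorem 8] treated the non-convex set of sparse vectors. Under restricted strong convexity and smoothness, their private Iterative Hard Thresholding (DP-IHT) has error logarithmic in $p$. After their Remark 3, they asked which constraint sets allow a bound with no polynomial factor in $p$.

DP-IHT touches the data only through the empirical risk function. So do full-batch noisy gradient, mirror descent and Frank–Wolfe methods, output and objective perturbation, and the exponential mechanism. We call such algorithms *oblivious*. For linear losses, they are the algorithms that see only the mean of the data. Since the error is itself defined by the empirical risk alone, one might expect this restriction to cost little. We show that it can be very costly.

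Our results are the following. In this summary the error and $\epsilon$ are small constants, $\delta$ is inverse polynomial in the number of records, and factors of $\log(1/\delta)$ are omitted.

- We construct a finite constraint set in $\mathbb R^p$ whose sample complexity is nearly $\log^*p$, but on which oblivious algorithms need $e^{\Omega(\sqrt{\log p})}$ records (Theorem 4). This exceeds every power of $\log p$. Thus no choice of noise, thresholding or projection applied to the full gradient can extend the logarithmic bound of [1] to all the sets on which it is attainable.
- We answer the question of [1] for oblivious algorithms. Let $S$ be the separation number of the convex hull of the constraint set (Definition 4). Then $\Omega(S)$ records are necessary and $O(S^3)$ suffice, with $S$ measured at two scales that depend only on the error (Theorems 1 and 3).
- For unrestricted algorithms, $\Omega(\log^*S)$ records are necessary and $O(S^2)$ suffice (Theorems 2 and 3). Our example shows that this lower bound is nearly attained.

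## II. Related Work

The closest general upper bound is the Gaussian width bound of [3]. The lower bounds in [2], [3] concern particular bodies and rest on fingerprinting codes. Other dimension-independent results restrict the losses, for instance to generalized linear models [4], gradients near a low-dimensional subspace [5], or sparse gradients [6]. We allow all convex Lipschitz losses.

The term "oblivious" comes from work on counting queries [7]. There, and for unconstrained linear queries under pure privacy [8], mechanisms that see only the true answer lose essentially nothing.

The iterated logarithm is known to govern the private interior point problem [9], [10], and we use both bounds. It also appears in the characterization of private classification by Littlestone dimension [11]. Here it arises for linear losses on Euclidean data at constant accuracy.

Random partitions into cells of small diameter are a standard tool [12]. Their existence is closely related to Yu's Property A [13], whose failure is witnessed by weak expanders [14]. Lemma 4 is a quantitative form of that known duality. Random rounding followed by a private histogram is the usual route from replicability to privacy [15], and [16] relates replicable mean estimation to tilings.

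Our example starts from the $\mathbb F_2$-homology covers of Arzhantseva, Guentner and Špakula [17], which embed coarsely in Hilbert space but lack Property A. Those covers are too large to give a superpolylogarithmic bound in $p$. We shrink them with Reed–Muller codes and their optimal tester [18], following the idea of the short code [19].

## III. Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^p$, and $c,C$ denote positive absolute constants.

*Definition 1:* Two laws $P,P'$ are $(\epsilon,\delta)$-indistinguishable if $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$, and vice versa. An algorithm is $(\epsilon,\delta)$-differentially private (DP) if replacing one record gives $(\epsilon,\delta)$-indistinguishable output laws.

We use basic composition, group privacy and the following known facts.

**(F1) Sampling [9].** Let $\epsilon\le1$. An $(\epsilon,\delta)$-DP algorithm on $m$ records remains $(\epsilon,\delta)$-DP when run on $m$ draws with replacement from $n\ge12m$ records.

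**(F2) Histograms [20].** Given $O(\log(2/(\beta\delta))/(\tau\epsilon))$ i.i.d. reports from any domain, an $(\epsilon,\delta)$-DP algorithm lists some of the reported values. Any fixed value of probability at least $\tau$ is listed with probability at least $1-\beta$.

**(F3) Selection [20].** Given $M$ candidates and $O(\log(2M)/(\alpha^2\epsilon))$ i.i.d. losses with values in $[-1,1]$, the $\epsilon$-DP exponential mechanism selects a candidate with expected excess population loss at most $\alpha$.

**(F4) Interior points.** The task is to output, on input $u\in[M]^N$, a point of $[\min u,\max u]$. A $(1/5,1/(50N^2))$-DP algorithm with success probability $3/4$ needs $N=\Omega(\log^*M)$ [9, Theorem 3.2]. There is an $(\epsilon,\delta)$-DP algorithm with failure probability $\beta$ for
$$N=\log^*M\cdot\big(\epsilon^{-1}\log(2\log^*M/(\beta\delta))\big)^{O(1)}\qquad[10].$$

## IV. Problem Set-Up

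A *constraint set* is a nonempty compact $\mathcal C\subseteq\mathbb B$, and $K$ is its convex hull. A *record* is a convex 1-Lipschitz function $\ell:\mathbb R^p\to\mathbb R$ with $\ell(0)=0$. A dataset $D=(\ell_1,\dots,\ell_n)$ has empirical risk $L_D=\frac1n\sum_i\ell_i$.

*Definition 2:* An algorithm solves the *convex problem* with error $\alpha$ if, for every $D$, it outputs $\hat\theta\in K$ with $\mathbb EL_D(\hat\theta)\le\min_KL_D+\alpha$. It solves the *linear problem* with error $\alpha$ if, for every $D$ of linear records, it outputs $\hat\theta\in\mathbb B$ with $\mathbb EL_D(\hat\theta)\le\min_{\mathcal C}L_D+\alpha$.

We prove lower bounds for the easier linear problem and upper bounds for the harder convex problem. Allowing outputs in $K$ is a relaxation, in the same spirit as the enlarged sparsity level of [1]. For linear records it can be avoided by outputting a random point of $\mathcal C$ with mean $\hat\theta$.

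*Definition 3:* An algorithm on $n$ records is *oblivious* if its output law depends on $D$ only through the function $L_D$.

No restriction is placed on its noise or running time. Algorithms that split the data into batches need not be oblivious.

*Definition 4:* The set $K$ is $(\gamma,a,\eta)$-*separable* if there is a random partition of $K$ into cells of diameter at most $a$ that separates any two points at distance at most $\gamma$ with probability at most $\eta$. Here partitions are finite and Borel, and their distribution has finite support. The *separation number* $S_a(K)$ is the least integer $S\ge1$ such that $K$ is $(a/S,a,1/2)$-separable.

A randomly shifted grid shows that $S_a(K)$ is finite. For $\alpha,\epsilon,\delta\in(0,1/2]$ we write
$$\Lambda=\frac{\log(2/\delta)}{\alpha\epsilon}.$$

## V. General Constraint Sets

### A. Lower Bounds

If $K$ has no good partition, it carries a random walk with short steps that quickly leaves every set of small diameter. Accurate outputs computed from distant parts of this walk have almost disjoint laws. An oblivious algorithm, however, must treat nearby means as neighboring datasets.

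*Theorem 1:* Let $\alpha\in(0,1)$ and $\delta\le\alpha/18$. If an oblivious $(1,\delta)$-DP algorithm solves the linear problem with error $\alpha$ from $n$ records, then
$$n\ge c\,\alpha^{3/2}\,S_{65\sqrt\alpha}(K).$$

For a general algorithm, moving every record slightly is not a small change of the dataset. We instead use the walk to encode an interior point problem.

*Theorem 2:* Let $\alpha\in(0,1)$ and $\delta\le\alpha^2/(4050n^2)$. If a $(1/5,\delta)$-DP algorithm solves the linear problem with error $\alpha$ from $n$ records, then
$$n\ge c\,\alpha\,\log^*S_{65\sqrt\alpha}(K).$$

### B. Upper Bounds

*Theorem 3:* Let $\alpha,\epsilon,\delta\in(0,1/2]$. The convex problem can be solved with error $C\alpha$ by an $(\epsilon,\delta)$-DP algorithm whenever $n\ge\Lambda^CS_\alpha(K)^2$, and by an oblivious one whenever $n\ge\Lambda^CS_\alpha(K)^3$.

For the next statement, fix $\epsilon=1/5$ and $\delta=n^{-3}$. The sample complexity is the least $N$ such that error $\alpha$ is attainable for all $n\ge N$. Theorem 3, together with Theorems 1 and 2 at $n=\max\{N,\lceil4050/\alpha^2\rceil\}$, gives the following.

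*Corollary 1:* Consider constraint sets with convex hulls $K_p\subset\mathbb R^p$, and either problem of Definition 2.

1. The oblivious sample complexity is $p^{o(1)}$ for every fixed $\alpha$ if and only if $S_a(K_p)=p^{o(1)}$ for every fixed $a>0$. The same holds with "polylogarithmic in $p$" or "bounded" in place of $p^{o(1)}$.
2. The unrestricted sample complexity is bounded in $p$ for every fixed $\alpha$ if and only if $S_a(K_p)$ is bounded in $p$ for every fixed $a>0$.

*Remark 1:* This condition covers sets of small Gaussian width $w$. Adding $\mathcal N(0,\sigma^2I)$ to the mean of linear records and then minimizing is oblivious and has error at most $\sigma w$. Theorem 1 therefore gives $S_a(K)=O(1+w)$ for fixed $a$.

## VI. A Constraint Set That Separates the Two Classes

By Corollary 1, the two classes of algorithms agree on when the dimension can be avoided entirely. Our main result shows that they disagree on when its cost is polylogarithmic.

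### A. The Construction

*Lemma 1:* Let $R$ be a sufficiently large power of two, $\rho=e^{-1/R}$, and $p\ge e^{C\log^2R}$. There are a finite metric space $(X,d)$ and a map $\phi:X\to\mathbb B$ such that:

1. every ball $B(x,t)$ of $X$ with integer radius $t<R^2/8$ is isometric to the ball of radius $t$ in the 4-regular tree;
2. $\|\phi(x)-\phi(y)\|^2\le2d(x,y)/R$ for all $x,y$;
3. $|\langle\phi(x),\phi(y)\rangle-\rho^{d(x,y)}|\le\xi:=2R^{-1/2}$ for all $x,y$.

Given $p$, take the largest such $R$, so that $\log R=\Theta(\sqrt{\log p})$. Define
$$\mathcal C_p=\{0\}\cup\phi(X).$$

*Theorem 4:* Let $\alpha_0=65^{-2}$. The following hold for $\mathcal C_p$ when $p$ is large.

(a) An oblivious $(1,\alpha_0/18)$-DP algorithm for the linear problem with error $\alpha_0$ needs $n\ge e^{c\sqrt{\log p}}$.

(b) Any $(1/5,c/n^2)$-DP algorithm for that problem needs $n\ge c\log^*p$.

(c) Let $\alpha,\epsilon,\delta\in(0,1/2]$ and $p\ge p_0(\alpha)$. An $(\epsilon,\delta)$-DP algorithm solves the convex problem with error $\alpha$ whenever
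$$n\ge\Lambda^C\,\log^*p\,(\log\log^*p)^C.$$

For fixed $\alpha\le\alpha_0$ and $\epsilon\le1/5$, and $\delta=c/n^2$, the least sufficient $n$ is therefore $(\log^*p)^{1+o(1)}$.

*Remark 2:* Strong convexity and smoothness, as assumed in [1], do not remove the lower bounds. Add $\frac{\alpha_0}2\|\theta\|^2$ to each linear record. The resulting losses have condition number one and are 2-Lipschitz on $\mathbb B$. An output in $\mathbb B$ with error $\alpha_0/2$ for them has error at most $\alpha_0$ for the linear records.

### B. The Algorithm

The main task is to maximize $\langle\mu,\cdot\rangle$ over $\mathcal C_p$, given i.i.d. samples $z\in\mathbb B$ with mean $\mu$. This is easy on a rooted tree. The space $X$ is locally a tree, but it has no consistent choice of root. The algorithm finds a root near the optimum by using the spread of the individual samples, which the mean does not record.

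Set
$$r=\lceil R\ln(4/\alpha^2)\rceil,\qquad h=\lfloor\alpha^2R\rfloor,\qquad\tau=\alpha^3/16,\qquad\tau'=\tau^4/2304.$$
We use three definitions.

- For a sample $z$, fix a maximal subset of $\{x:\langle z,\phi(x)\rangle\ge\alpha\}$ with pairwise distances greater than $r$. The *proposal* of $z$ is a uniform element of this subset, or a fixed point of $X$ if it is empty.
- Let $[x,y]=\{v\in X:d(x,v)+d(v,y)=d(x,y)\}$. Let $\operatorname{med}(x_1,x_2,x_3)$ be a common point of the three sets $[x_i,x_j]$, or $x_1$ if there is none.
- In the tree $B(o,r)$ rooted at $o$, put $u(v,x)=\phi(x)-\rho^{d(v,x)}\phi(v)$ whenever $x$ is in the subtree of $v$. A sample $z$ *marks* $v$ if $\langle z,u(v,x)\rangle\ge\alpha$ for some such $x$.

**Algorithm 1: Private linear optimization over $\mathcal C_p$**

Every report uses fresh samples. Calls to (F2) and (F4) have failure probability $\alpha$.

1. *Scales.* Form reports
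$$\min\{2r,\ d(\operatorname{med}(x_1,x_2,x_3),\operatorname{med}(x_4,x_5,x_6))\}$$
from six proposals each. Sort them into $J=\lceil8/\tau^6\rceil$ consecutive blocks of equal size. The size is at least $2\ln(1/\alpha)$ and is large enough for (F4) with parameters $(\epsilon/J,\delta/J)$. Shuffle each block and list its private interior point.
2. *Roots.* For each listed scale $t$, repeat the following $\lceil\ln(1/\alpha)/\tau'\rceil$ times. Draw a uniformly random order on $X$. From four proposals, compute $y=\operatorname{med}(x_1,x_2,x_3)$ and report the first element of
$$\Sigma=\{v\in[y,x_4]:d(y,v)\le3t\}.$$
Apply (F2) with threshold $\tau'$ to such reports.
3. *Candidates.* For each listed root $o$ and each depth $0,h,2h,\ldots\le r$, let a sample report a uniform vertex among those it marks at that depth, or $o$ if there is none. Apply (F2) with threshold $\tau$.
4. *Selection.* Apply (F3) to $0$ and the images under $\phi$ of all listed roots and candidates.

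## VII. Conclusion

For oblivious algorithms at constant error, the separation number of the convex hull gives the condition sought in [1]. For unrestricted algorithms it characterizes bounded sample complexity but not polylogarithmic sample complexity, as $\mathcal C_p$ shows.

Two questions remain open. We do not know whether the oblivious bound in Theorem 4 can be raised to $p^{\Omega(1)}$. We also do not have a characterization of polylogarithmic sample complexity for unrestricted algorithms.

## Appendix

### A. Technical Lemmas

The first lemma is the standard analysis of the Frank–Wolfe method with an inexact oracle [21].

*Lemma 2:* Let $f$ be convex with $\beta$-Lipschitz gradient. Let $x,v_0\in\mathbb B$, and let $v_{t+1}=v_t+\frac2{t+2}(s_t-v_t)$ with random $s_t\in\mathbb B$. If $\mathbb E\langle\nabla f(v_t),s_t-x\rangle\le\zeta$ for all $t$, then for $T\ge1$,
$$\mathbb Ef(v_T)\le f(x)+\zeta+\frac{8\beta}{T+2}.$$

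*Proof:* Put $e_t=\mathbb Ef(v_t)-f(x)-\zeta$. Smoothness and convexity give $e_{t+1}\le\frac t{t+2}e_t+\frac{8\beta}{(t+2)^2}$. Hence $e_1\le2\beta$, and induction finishes the proof. □

*Lemma 3:* Suppose an $(\epsilon,\delta)$-DP algorithm $\mathcal A$ solves the linear problem with error $\alpha<1$ from $n$ records. Let $T=\lceil8/\alpha\rceil\le9/\alpha$. There is an $(\epsilon,\delta)$-DP algorithm $\mathcal L$ on $nT$ points of $K$, with finite range, such that:

1. if all inputs are within $\alpha$ of some $x\in K$, the output is within $13\sqrt\alpha$ of $x$ with probability at least $0.9$;
2. if $\mathcal A$ is oblivious and $\|x-y\|\le2/n$, then $\mathcal L(x,\dots,x)$ and $\mathcal L(y,\dots,y)$ are $(T\epsilon,T\delta)$-indistinguishable.

*Proof:* Split the inputs into $T$ batches of size $n$ and run the iteration of Lemma 2 from $v_0=0$. Obtain $s_t$ by applying $\mathcal A$ to the records $\langle(v_t-x_i)/4,\cdot\rangle$ of the next batch. Round $v_T$ to a finite $\sqrt\alpha$-net of $\mathbb B$. Each input is used once, so $\mathcal L$ is $(\epsilon,\delta)$-DP.

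Let $f(v)=\frac12\|v-x\|^2$, and let $\bar x$ be the batch mean. A linear function has the same minimum on $\mathcal C$ and on $K$, so $\mathbb E\langle v_t-\bar x,s_t-x\rangle\le4\alpha$. Since $\|\bar x-x\|\le\alpha$, Lemma 2 applies with $\zeta=6\alpha$ and gives $\mathbb E\|v_T-x\|^2\le14\alpha$. Thus $\|v_T-x\|\le12\sqrt\alpha$ with probability at least $0.9$, which proves the first claim.

For the second, fix $v_t$ and put $\mu=(v_t-x)/4$ and $\mu'=(v_t-y)/4$. Among $n$ copies of $\mu$, replace one by $\mu+n(\mu'-\mu)$, which lies in $\mathbb B$. The result has the same empirical risk as $n$ copies of $\mu'$. So each step is $(\epsilon,\delta)$-indistinguishable, and composition applies. □

For a Markov operator $Q$ with stationary law $\pi$, write $Q_A=1_AQ1_A$. Inner products and norms of functions are taken in $L^2(\pi)$.

*Lemma 4:* Let $\gamma\le a/4$ and $\eta\le1/2$, and suppose $K$ is not $(\gamma,a,\eta)$-separable. Then there is a stationary reversible Markov chain $(W_t)$ on a finite set $U\subseteq K$, with steps of length at most $3\gamma$, such that
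$$\|Q_A\|\le e^{-\eta^2/8}\quad\text{for every }A\subseteq U\text{ of diameter at most }a/2.$$

*Proof:* Take a finite $\gamma$-net of $K$ and join distinct net points at distance at most $3\gamma$. Call a set *small* if its diameter is at most $a/2$. A partition of the net into small sets pulls back, under a nearest-point map, to a partition of $K$ with diameters at most $a$. Hence no random partition of the net into small sets cuts every edge with probability at most $\eta$. By the minimax theorem, there are edge weights $w\ge0$ of total mass one such that every partition into small sets cuts weight more than $\eta$.

Start with $U$ equal to the net. Repeatedly remove a nonempty small $A\subseteq U$ with $w(A,U\setminus A)\le\frac\eta2\operatorname{vol}_U(A)$, where $\operatorname{vol}_U$ sums weighted degrees in the graph induced on $U$. The removed volumes total at most 2. If the process exhausted the net, it would give a partition cutting weight at most $\eta$. So it stops at a nonempty $U$ in which every nonempty small set satisfies
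$$w(A,U\setminus A)>\tfrac\eta2\operatorname{vol}_U(A).\tag{1}$$
In particular all degrees are positive. Let $(W_t)$ be the stationary weighted random walk on $U$.

Let $f\ge0$ be nonzero and supported on a small set. Put $N=\sum_x\deg(x)f(x)^2$ and $N'=2\sum_{\{x,y\}}w_{xy}f(x)f(y)$. Apply (1) to the level sets of $f^2$, and then Cauchy–Schwarz:
$$\tfrac\eta2N\le\sum_{\{x,y\}}w_{xy}|f(x)^2-f(y)^2|\le\sqrt{(N-N')(N+N')}.$$
Thus $\langle f,Qf\rangle/\|f\|^2=N'/N\le\sqrt{1-\eta^2/4}\le e^{-\eta^2/8}$. Since $Q_A$ is self-adjoint with nonnegative entries, this bounds its norm. □

*Lemma 5:* Take the chain of Lemma 4 with $\eta=1/2$, and let $3\gamma H\le a/20$. Let $q,q'$ be probability vectors on a fixed finite set $\mathcal O\subset\mathbb R^p$, determined by $(W_0,\dots,W_s)$ and $(W_{s+t},\dots,W_H)$ respectively. Put $\mathcal G=\{o\in\mathcal O:\|o-W_0\|\le a/5\}$. Then
$$\mathbb E\sum_{o\in\mathcal G}\min\{q(o),q'(o)\}\le e^{-t/32}.$$

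*Proof:* If $o\in\mathcal G$, then $W_0,\dots,W_H$ all lie in $A_o=\{x\in U:\|x-o\|\le a/4\}$, which has diameter at most $a/2$. Define
$$f_o(x)=\mathbb E[\sqrt{q(o)}\mid W_s=x],\qquad g_o(x)=\mathbb E[\sqrt{q'(o)}\mid W_{s+t}=x].$$
Bound the minimum by the geometric mean. By the Markov property, the expectation is at most
$$\sum_o\langle f_o,Q_{A_o}^tg_o\rangle\le e^{-t/32}\sum_o\|f_o\|\|g_o\|.$$
Jensen's inequality gives $\sum_o\|f_o\|^2\le1$ and $\sum_o\|g_o\|^2\le1$. Cauchy–Schwarz completes the proof. □

*Lemma 6:* If $K$ is $(\gamma,a,1/2)$-separable and $\gamma\le a$, then it is $(c\eta\gamma,6a,\eta)$-separable for every $\eta\in(0,1/2]$.

*Proof:* Otherwise Lemma 4 gives a chain with steps at most $3\gamma'$, where $\gamma'=c\eta\gamma$, and with $\|Q_A\|\le e^{-\eta^2/8}$ whenever $A$ has diameter at most $3a$. Let $t=\lceil16/\eta^2\rceil$.

We use the forward–backward martingale decomposition, as in [22]. Put $b(x)=\mathbb E[W_1\mid W_0=x]$. The vectors $W_{s+1}-b(W_s)$ are martingale differences. By reversibility, the vectors $W_{s-1}-b(W_s)$ are martingale differences in reversed time. Both have norm at most $6\gamma'$, and their difference is $W_{s+1}-W_{s-1}$. Summing over odd $s$ and applying Doob's inequality gives
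$$\mathbb E\max_{s\le t}\|W_s-W_0\|^2\le Ct\gamma'^2.$$
For small $c$, the event $\mathcal E=\{\max_{s\le t}\|W_s-W_0\|\le\gamma\}$ therefore has probability at least $0.9$.

Draw the assumed partition independently of the chain. With probability at least $0.45$, the event $\mathcal E$ holds and $W_0,W_t$ share a cell. But for any fixed partition this probability is at most
$$\sum_{\text{cells }A}\langle1_A,Q_{A^+}^t1_A\rangle\le e^{-2},$$
where $A^+$ consists of the states within $\gamma$ of $A$. This is a contradiction. □

### B. Proofs in Section V

In the next two proofs, let $a=65\sqrt\alpha$ and $S=S_a(K)$. We may assume $S\ge8$. Put $\gamma=2a/S$. Then $a/(S-1)\le\gamma\le a/4$, so Lemma 4 supplies a chain with $\eta=1/2$. Let $\mathcal L$ and $T$ be as in Lemma 3, and note that $13\sqrt\alpha=a/5$ and $\alpha\le a/20$.

*Proof of Theorem 1:* Let $t=32(T+1)$, and suppose that $3\gamma t\le\alpha/n$. Let $q,q'$ be the laws of $\mathcal L(W_0,\dots,W_0)$ and $\mathcal L(W_t,\dots,W_t)$, given the chain. By Lemma 3, $q(\mathcal G)\ge0.9$ and the two laws are $(T,1/2)$-indistinguishable. Hence
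$$\sum_{o\in\mathcal G}\min\{q(o),q'(o)\}\ge e^{-T}\sum_{o\in\mathcal G}\min\{q(o),e^Tq'(o)\}\ge0.4e^{-T}>e^{-t/32}.$$
This contradicts Lemma 5. So $3\gamma t>\alpha/n$, which gives $S<6atn/\alpha=O(n\alpha^{-3/2})$. □

*Proof of Theorem 2:* Put
$$N=nT,\qquad M=\lfloor(\alpha/(192\gamma))^{1/3}\rfloor,\qquad t=64M^2.$$
Then $3\gamma Mt\le\alpha$ and $\delta\le1/(50N^2)$. We claim that $\log^*M=O(N)$. This is clear if $M\le N$, so assume $M>N$.

We build an interior point algorithm on $[M]^N$. Draw $W_0,\dots,W_{Mt}$ independently of the input. For each $u\in[M]^N$, let $I_u=[\min u,\max u]$, and let $q_u$ be the law of $\mathcal L(W_{tu_1},\dots,W_{tu_N})$ given the chain. Define
$$m(o)=\max_{u,u':\ I_u\cap I_{u'}=\emptyset}\min\{q_u(o),q_{u'}(o)\}.$$
On input $u$, draw $o\sim q_u$. The intervals $I_{u'}$ with $q_{u'}(o)>m(o)$ intersect pairwise, so they have a common point. Output the least such point, or 1 if there are no such intervals.

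Given the chain, this is a post-processing of $\mathcal L$, so it is $(1/5,\delta)$-DP. It can fail only if $q_u(o)\le m(o)$. By Lemma 3, and by Lemma 5 summed over pairs with disjoint intervals, the failure probability is at most
$$0.1+\mathbb E\sum_{o\in\mathcal G}m(o)\le0.1+M^{2N}e^{-2M^2}\le0.1+e^{-2}<\tfrac14.$$
The claim now follows from (F4).

Finally, $S=O((M+1)^3/\sqrt\alpha)=O(N(M+1)^3)$. Hence $\log^*S=O(N)=O(n/\alpha)$. □

*Proof of Theorem 3:* Let $S=S_\alpha(K)$ and $\gamma=\alpha/S$. Let $\theta^\circ$ minimize $L_D+\frac\alpha2\|\cdot\|^2$ on $K$, so that $L_D(\theta^\circ)\le\min_KL_D+\alpha/2$. Fix a representative point in every cell of every partition used below.

*General algorithm.* By (F1), we may work with i.i.d. draws from $D$. Let $\theta'$ be the regularized minimizer for a batch of $b$ draws. By optimality, the records of $D$ have subgradients at $\theta^\circ$ whose mean $g$ satisfies $\langle g+\alpha\theta^\circ,\theta-\theta^\circ\rangle\ge0$ for all $\theta\in K$. Let $g'$ be the batch mean of these subgradients. Strong convexity gives
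$$\alpha\|\theta'-\theta^\circ\|^2\le-\langle g'+\alpha\theta^\circ,\theta'-\theta^\circ\rangle\le\|g'-g\|\,\|\theta'-\theta^\circ\|.$$
Thus $\mathbb E\|\theta'-\theta^\circ\|^2\le1/(\alpha^2b)$. For $b=\lceil2/(\alpha\gamma)^2\rceil$, we have $\|\theta'-\theta^\circ\|\le\gamma$ with probability at least $1/2$.

Draw a partition as in Definition 4, and let each batch report the representative of the cell of $\theta'$. This is the representative of the cell of $\theta^\circ$ with overall probability at least $1/4$. So with probability at least $1/7$ over the partition, that representative is reported with probability at least $1/8$.

Apply (F2) for $O(\log(2/\alpha))$ independent partitions, and then (F3), always on fresh draws. With probability $1-O(\alpha)$, some listed point is within $\alpha$ of $\theta^\circ$. The error is $O(\alpha)$ and the number of draws is $S^2\Lambda^{O(1)}$. Each draw enters only one private subroutine, so the algorithm is $(\epsilon,\delta)$-DP.

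*Oblivious algorithm.* Let $j=\lceil\log_2(2/\delta)\rceil$. Let $\mathcal A$ be the algorithm just given, with parameters $(\epsilon/j,\delta/(6j))$, on $m=S^2\Lambda^{O(1)}$ records. Draw $m$ independent partitions from Lemma 6 with $a=\alpha$ and $\eta=1/(2m)$. Let $y_i$ represent the cell of $\theta^\circ$ in the $i$th partition, and run $\mathcal A$ on the records $\|\theta-y_i\|-\|y_i\|$.

This procedure depends on $D$ only through $\theta^\circ$, so it is oblivious. Since $\|y_i-\theta^\circ\|\le6\alpha$, its output satisfies $\mathbb E\|\hat\theta-\theta^\circ\|=O(\alpha)$, and its error is $O(\alpha)$.

Replacing a record of $D$ moves $\theta^\circ$ by at most $2/(\alpha n)$. This is at most $c\eta\gamma$ once $n\ge CmS/\alpha^2$. Use the same partitions for both datasets. Then at least $j$ of the $y_i$ change with probability at most $\binom mj\eta^j\le2^{-j}\le\delta/2$. Outside this event, group privacy gives $(\epsilon,\delta/2)$-indistinguishability. The procedure is therefore $(\epsilon,\delta)$-DP. □

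### C. Proofs in Section VI

We use three published facts.

**(G1) [23].** For odd $k\ge3$, there is a 4-regular bipartite graph of girth at least $k+5$ on two copies of $\mathbb F_4^k$. Adjacency is defined by equations of degree at most two over $\mathbb F_4$.

**(G2) [24].** On $\mathbb F_2^m$, the dual of the space of polynomials of degree at most $b<m$ consists of the polynomials of degree at most $m-b-1$, and has minimum weight $2^{b+1}$. So a nonempty set on which every polynomial of degree at most $b$ sums to zero has at least $2^{b+1}$ points.

**(G3) [18, Theorem 1].** There is an absolute $\epsilon_1>0$ with the following property. If $f:\mathbb F_2^m\to\mathbb F_2$ has relative distance $\nu$ from the polynomials of degree at most $j$, then its sum over a uniform affine subspace of dimension $j+1$ is nonzero with probability at least $\min\{2^j\nu,\epsilon_1\}$.

*Proof of Lemma 1:* Let $2^b=R^2$, $k=R^2/4+1$ and $m=4k$. View the edge set $E$ of the graph in (G1) as a subset of $\mathbb F_4^k\times\mathbb F_4^k\cong\mathbb F_2^m$. It is the common zero set of a family of polynomials of degree at most two over $\mathbb F_2$.

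Let $\mathcal P$ be the space of polynomial functions of degree at most $b$ on $\mathbb F_2^m$. For $F\subseteq\mathbb F_2^m$, define $\sigma(F)\in\mathcal P^*$ by $\sigma(F)(f)=\sum_{z\in F}f(z)$. For $s\in\mathcal P^*$, let $|s|$ be the least size of a set $F$ with $\sigma(F)=s$.

For $F\subseteq E$, let $\partial F$ be its set of odd-degree vertices. Fix a vertex $v_0$ and define
$$X=\{\sigma(F):F\subseteq E,\ \partial F=\{v_0\}\triangle\{v\}\text{ for some vertex }v\},\qquad d(x,y)=|x+y|.$$
Then $\log_2|X|\le\dim\mathcal P\le(m+1)^b=e^{O(\log^2R)}$.

*Balls are trees.* Let $x=\sigma(F)$ with $\partial F=\{v_0\}\triangle\{v\}$, and let $t<R^2/8$. Every path $U$ from $v$ with at most $t$ edges gives a point $x+\sigma(U)\in X$. By the girth bound, these paths form a ball of the 4-regular tree under the distance $|U\triangle U'|$. By (G2), $|\sigma(U\triangle U')|=|U\triangle U'|$. So this tree ball embeds isometrically in $B(x,t)$.

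Conversely, let $y=\sigma(F')\in B(x,t)$, with $F'\subseteq E$ and $\partial F'=\{v_0\}\triangle\{v'\}$. Write $x+y=\sigma(U)$ with $U\subseteq\mathbb F_2^m$ and $|U|\le t$. If $f$ is a defining polynomial of $E$ and $\deg f'\le b-2$, then
$$\sum_{z\in U}f(z)f'(z)=\sum_{z\in F\triangle F'}f(z)f'(z)=0.$$
The set $\{z\in U:f(z)=1\}$ has fewer than $2^{b-1}$ points, so it is empty by (G2). Hence $U\subseteq E$.

Now apply $\sigma(U)=\sigma(F\triangle F')$ to polynomials that depend on only one endpoint of an edge. On either side of the graph, every polynomial of degree at most $b$ sums to zero over $\partial U\triangle\{v\}\triangle\{v'\}$. This set has at most $t+2$ points on each side, so it is empty by (G2). By the girth bound $U$ is a forest. Its odd-degree vertices are $\{v\}\triangle\{v'\}$, so it is a path from $v$ to $v'$, empty if $v=v'$. This proves the first claim.

*The embedding.* Let $A$ be a uniform affine subspace of codimension $b$, so that $1_A\in\mathcal P$. Put $\psi(s)=\Pr[s(1_A)=1]$ and $w=|s|$. A given point lies in $A$ with probability $R^{-2}$, and two distinct points do so with probability at most $R^{-4}$. Applying this to a smallest set representing $s$ gives
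$$w/R^2-w^2/R^4\le\psi(s)\le w/R^2.\tag{2}$$
By (G2), and by (G3) with $j=m-b-1$ and $\nu=w/2^m$,
$$\psi(s)\ge\min\{w/(2R^2),\epsilon_1\}.\tag{3}$$

The function $\psi(x+y)=\Pr[x(1_A)\ne y(1_A)]$ is a squared Euclidean distance. The Gaussian kernel is positive semidefinite, so there are unit vectors $\phi_0(x)$ with
$$\langle\phi_0(x),\phi_0(y)\rangle=e^{-R\psi(x+y)}.$$
By (2), they satisfy the second claim. If $w=d(x,y)\le R^{5/4}$, then (2) shows that this inner product is within $R^{-1/2}$ of $\rho^w$. If $w>R^{5/4}$ and $R$ is large, then by (3) both numbers are at most $e^{-R^{1/4}/2}\le R^{-1/2}$.

Finally, apply the Johnson–Lindenstrauss lemma [25] to $\{0\}\cup\phi_0(X)$. It gives a linear map into dimension $O(R^2\log|X|)=e^{O(\log^2R)}$ that multiplies each squared distance by a factor in $[1-1/R,1]$. Inner products change by at most $2/R$. The composition $\phi$ has the required properties. □

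*Proof of Theorem 4, parts (a) and (b):* Join the points of $X$ at distance one. This graph is 4-regular, so it has $2|X|$ edges. Their images under $\phi$ have length at most $\sqrt{2/R}$.

If $d(x,y)\ge R$, then $\|\phi(x)-\phi(y)\|^2\ge2-2/e-4\xi>1$. So the preimage of a cell of diameter at most one lies in a ball of radius $R$, and spans a forest. Any partition into such cells therefore leaves fewer than $|X|$ edges uncut. Under any random partition of this kind, some edge is cut with probability greater than $1/2$. Hence
$$S_1(\operatorname{conv}\mathcal C_p)>\sqrt{R/2}=e^{\Omega(\sqrt{\log p})}.$$
Apply Theorems 1 and 2 with $\alpha=\alpha_0$. □

For part (c), take $p$ large enough that $8\xi\le\alpha^2$, $3r<R^2/8$ and $h\ge1$.

*Lemma 7:* Algorithm 1 is $(\epsilon,\delta)$-DP and uses $\Lambda^{O(1)}\log^*p\,(\log\log^*p)^{O(1)}$ samples. Its output $s\in\mathcal C_p$ satisfies $\mathbb E\langle\mu,s\rangle\ge\mathrm{OPT}-O(\alpha)$, where $\mathrm{OPT}=\max_{\mathcal C_p}\langle\mu,\cdot\rangle$.

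*Proof:* **Privacy and sample size.** Each sample affects one report. In Step 1, replacing a report changes each sorted block, as a multiset, by at most one replacement. Composition over the $J$ blocks makes this step $(\epsilon,\delta)$-DP. All other subroutines use disjoint samples, so the whole algorithm is $(\epsilon,\delta)$-DP.

Step 1 solves $\alpha^{-O(1)}$ interior point problems on $2r+1\le p$ values. All list sizes, and all other sample sizes, are $\Lambda^{O(1)}$.

**Two observations.** Suppose $u_1,\dots,u_N$ have norm at most 2 and pairwise inner products at most $\alpha^2/2$. If some $z\in\mathbb B$ has $\langle z,u_i\rangle\ge\alpha$ for all $i$, then $N^2\alpha^2\le\|\sum_iu_i\|^2\le4N+N^2\alpha^2/2$. Thus
$$N\le8/\alpha^2.\tag{4}$$
Also, for $\|u\|\le2$ and a random sample $z$,
$$\langle\mu,u\rangle\ge2\alpha\quad\Longrightarrow\quad\Pr[\langle z,u\rangle\ge\alpha]\ge\alpha/2.\tag{5}$$

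**Proposals.** If $\mathrm{OPT}<2\alpha$, the candidate $0$ is good enough. Otherwise let $\phi(x^*)$ attain $\mathrm{OPT}$, and put $B=B(x^*,r)$.

Points at distance greater than $r$ have images with inner product at most $\alpha^2/4+\xi\le\alpha^2/2$. By (4), a proposal is drawn from at most $8/\alpha^2$ points. Whenever $\langle z,\phi(x^*)\rangle\ge\alpha$, maximality forces one of them to lie in $B$. By (5), a proposal lies in $B$ with probability at least $\tau$.

Let $P$ be the law of a proposal conditioned on lying in $B$. Since $B(x^*,3r)$ is a tree, the sets $[x,y]$ and the medians of points of $B$ are the usual tree paths and medians.

**Step 1 finds a good scale.** Let $Y,Y'$ be independent, each the median of three draws from $P$, and let $\Delta=d(Y,Y')$. Call an integer $t$ *good* if
$$\Pr[\Delta\le t]\ge\tfrac14\quad\text{and}\quad\Pr[\Delta\ge t]\ge\tfrac14.$$
The good integers form an interval that contains $\Delta$ with probability at least $1/2$. A report in Step 1 is therefore good with probability at least $\tau^6/2$.

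If the block size is $m$, the expected number of good reports is at least $4m$. With probability at least $1-e^{-m/2}\ge1-\alpha$ there are at least $2m$ of them, and then some block consists entirely of good values. So a good $t$ is listed with probability at least $1-2\alpha$.

**Step 2 finds a root in $B$.** Fix a good $t$, and suppose the four proposals are drawn from $P$, with $Y$ the median of the first three. We claim that there is a fixed path $I\subseteq B$ with
$$|I|=\lceil t/2\rceil+1,\qquad\Pr[I\subseteq\Sigma]\ge1/192.\tag{6}$$

By averaging over $Y'$, there is $y_0\in B$ such that $\mathcal E=\{d(Y,y_0)\le t\}$ has probability at least $1/4$. If $t=0$, take $I=\{y_0\}$.

For $t\ge1$, let $y_1$ be a centroid of the law of $Y$ given $\mathcal E$. This means that each component of $B\setminus\{y_1\}$ has conditional mass at most $1/2$. We have $d(y_0,y_1)\le t$, since otherwise all this mass would lie in one component. So $d(Y,y_1)\le2t$ on $\mathcal E$.

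Root $B$ at $y_1$, and let $B_v$ be the subtree of $v$. Since $\Pr[\Delta\ge t]\ge1/4$, we have $\Pr[d(Y,y_1)\ge t/2]\ge1/8$. A median lies in $B_v$ only if two of its three arguments do. Summing over the vertices $v$ at depth $\lceil t/2\rceil$ gives
$$\tfrac18\le3\sum_vP(B_v)^2\le3\max_vP(B_v).$$
Choose such a $v$ with $P(B_v)\ge1/24$, and set $I=[y_1,v]$.

With probability at least $\frac14\cdot\frac12\cdot\frac1{24}$, the event $\mathcal E$ holds, $Y$ is outside the component of $B\setminus\{y_1\}$ that contains $v$, and $x_4\in B_v$. The path from $Y$ to $x_4$ then traverses $I$ within its first $3t$ steps. This proves (6).

On this event $|\Sigma|\le3t+1\le6|I|$. The first element of $\Sigma$ in a random order is then the first element of $I$ with probability at least $1/6$. Removing the conditioning on $B$, the first element of $I$ is reported with overall probability at least $\tau^4/1152=2\tau'$. So with probability at least $\tau'$ over the order, it is reported with probability at least $\tau'$. The repetitions in Step 2 therefore list some $o\in B$ with probability at least $1-2\alpha$.

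**Step 3 finds a good candidate.** Fix such an $o$, so that $x^*\in B(o,r)$. Let $v\ne v'$ have the same depth, with descendants $x,x'$ respectively. The path from $x$ to $x'$ passes through $v$ and then $v'$. Expand $\langle u(v,x),u(v',x')\rangle$ by Lemma 1. The four main terms all have magnitude $\rho^{d(x,x')}$ and cancel, leaving at most $4\xi\le\alpha^2/2$. By (4), a sample marks at most $8/\alpha^2$ vertices at each depth.

Let $v_0=o,v_1,\dots,v_j$ be the ancestors of $x^*$ at depths divisible by $h$, and put $v_{j+1}=x^*$. Let $i$ be the least index with $\langle\mu,u(v_i,x^*)\rangle<2\alpha$. It exists because $u(x^*,x^*)=0$. Then
$$\rho^{d(v_i,x^*)}\langle\mu,\phi(v_i)\rangle>\mathrm{OPT}-2\alpha\ge0,$$
so $\langle\mu,\phi(v_i)\rangle\ge\mathrm{OPT}-2\alpha$.

If $i=0$, the root is a good candidate. Otherwise, (5) and the bound on marked vertices show that $v_{i-1}$ is reported at its depth with probability at least $\tau$. It is thus listed with probability at least $1-\alpha$. Since $\|\phi(v_i)-\phi(v_{i-1})\|^2\le2h/R\le2\alpha^2$, its value is at least $\mathrm{OPT}-4\alpha$.

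The total failure probability is $O(\alpha)$, and all values lie in $[-1,1]$. Step 4 loses at most another $\alpha$ in expectation. □

*Proof of Theorem 4, part (c):* By (F1), we may work with i.i.d. draws from $D$. Replace each record $\ell$ by its Moreau envelope
$$\tilde\ell(\theta)=\min_y\{\ell(y)+\|y-\theta\|^2/(2\alpha)\}.$$
This function is convex and 1-Lipschitz, has a $1/\alpha$-Lipschitz gradient, and is within $\alpha/2$ of $\ell$.

Apply Lemma 2 to the average of the envelopes over $D$, with $v_0=0$, $T=\lceil8/\alpha^2\rceil$, and $x$ a minimizer of $L_D$ on $\operatorname{conv}\mathcal C_p$. Obtain $s_t$ from Algorithm 1, using fresh samples $z=-\nabla\tilde\ell(v_t)$. Lemma 7 gives $\zeta=O(\alpha)$, so $v_T\in\operatorname{conv}\mathcal C_p$ has error $O(\alpha)$. Each draw is used in only one call, so the algorithm is $(\epsilon,\delta)$-DP. Rescaling $\alpha$ by a constant completes the proof. □
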